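\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Inverse tit-for-tat and optimal growth without money\\ in linear production markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study markets with linear production, in which $n$ players repeatedly share their output with their neighbors in a weighted graph. A planner can make such a market grow at the rate of its most productive cycle. Local dynamics are known to reach this rate with money, while tit-for-tat, which uses no money, exploits only cycles of length at most two. Br\^anzei asked whether a local rule without money can exploit longer cycles.

We show that such a rule exists and can be optimal. In \emph{inverse tit-for-tat}, each neighbor's share is proportional to what it would have given under tit-for-tat, divided by what it actually gave. If all players follow this rule and every link is productive in both directions, total output stays within a constant factor of the planner's at all times. A variant also handles one-way links, provided gifts can travel both ways along them, and gives every player the highest exponential growth rate that any plan could give it.

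We also determine what money adds. Consider a group whose members use deterministic moneyless strategies that treat indistinguishable neighbors equally. The best rate it can guarantee against arbitrarily many arbitrary outsiders is exactly the tit-for-tat rate of its best pair or self loop. With money that cannot be forged, it can guarantee the rate of its best cycle. A single moneyless rule is optimal both when everyone follows it and in this worst case.
\end{abstract}

\section{Introduction}

Direct reciprocity sustains trade between two parties who can help each other. Much of production is not of this kind. A miner supplies a smith, the smith supplies a farmer, and the farmer feeds the miner. The circle may be very productive even though no two of its members could survive by trading only with each other. The traditional way to organize such a circle without a planner is to use money.

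In this paper we ask whether money is needed for this purpose. We work in the linear version of von Neumann's expanding economy \cite{vN}. Each of $n$ players makes one good, and one unit of good $j$ yields $v_{i,j}$ units of good $i$. In every round the players divide their output among their neighbors and then produce from what they have received. The fastest possible growth rate is the largest geometric mean $\lambda$ of the coefficients along a cycle.

Two local dynamics have been analyzed in this model. Br\^anzei, Mehta, and Nisan \cite{BMN} gave the players budgets and let them bid for goods by proportional response. That dynamic is \emph{universal}: the market grows whenever growth is possible, and in fact it grows at rate $\lambda$. Br\^anzei \cite{B} studied tit-for-tat, in which there is no money and each player repays its suppliers in proportion to their contributions. There, player $i$ grows at rate $\max_j\sqrt{v_{i,j}v_{j,i}}$, and longer cycles go unused. She asked whether multiplicative weights or some other learning rule could exploit longer cycles with local decisions and no budgets.

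We answer this question affirmatively, with the optimal rate. Each player keeps tit-for-tat as a benchmark and gives each neighbor a share proportional to
\[
\frac{\text{what the neighbor would have given me under tit-for-tat}}{\text{what the neighbor actually gave me}}\,.
\]
The rule is deterministic and has no parameters. It uses no bids or messages, and only goods pass between the players. When every link is productive in both directions and everyone follows the rule, total output is within a constant factor of the planner's optimum in every round. A variant extends this to markets with one-way links, along which gifts are then sent in both directions. It gives every individual player its best possible exponential rate. With a different step size, the variant tolerates small adversarial measurement errors at a small loss in the rate.

The rule favors the neighbors who fall short. The reason this works is that a neighbor who follows the rule gives little exactly when its good has valuable uses elsewhere, and such a neighbor is worth supplying. Dividing into the tit-for-tat benchmark isolates this information. As a result, the sum of all the ratios above is conserved, like a stock of money, although no player holds or transfers anything of the kind.

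A rule that rewards small gifts invites abuse, so we also ask what a group can guarantee when the other players behave arbitrarily. For deterministic moneyless strategies that treat indistinguishable neighbors equally, the worst-case answer is exactly the tit-for-tat rate of the group's best pair or self loop. With unforgeable money, the group can guarantee the rate of its best cycle. In this sense money is unnecessary for finding the best cycle, but is needed for protecting it from impostors.

\paragraph{Roadmap to the paper.} Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:related} compares them with earlier work. The basic rule is analyzed in Section~\ref{sec:inverse} and its forgiving variant in Section~\ref{sec:forgiving}. Section~\ref{sec:outsiders} treats outsiders, and Section~\ref{sec:discussion} lists open questions. The proof for measurement errors is in Appendix~\ref{app:errors}.

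\section{Model and Results}\label{sec:model}

The players are $[n]=\{1,\dots,n\}$ and the production coefficients are $v_{i,j}\ge 0$. At time $t=0,1,2,\dots$, player $j$ holds $x_j(t)$ units of good $j$, called its \emph{fortune}, and gives a fraction $y_{j,i}(t)$ of them to player $i$. The \emph{gift} that $i$ receives from $j$, and the next fortune of $i$, are
\begin{equation}\label{eq:model}
w_{i,j}(t)=y_{j,i}(t)\,x_j(t),\qquad x_i(t+1)=\sum_{j=1}^n v_{i,j}\,w_{i,j}(t)\,.
\end{equation}
A \emph{plan} is any sequence of nonnegative fractions with $\sum_i y_{j,i}(t)\le 1$ for all $j$ and $t$.

\paragraph{Notation.} If $v_{j,i}>0$, we call $i$ a \emph{supplier} of $j$ and $(i,j)$ an \emph{arc} from $i$ to $j$. We assume throughout that every player has a supplier, since otherwise it never produces anything. Cycles are simple directed cycles, including self loops. The \emph{mean} of a cycle $C$ is
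\[
\lambda_C=\Bigl(\prod_{(i,j)\in C}v_{j,i}\Bigr)^{1/|C|}.
\]
Let $\lambda=\max_C\lambda_C$, and call a cycle \emph{best} if its mean is $\lambda$. Let $\lambda_i$ be the largest mean of a cycle from which $i$ can be reached along zero or more arcs. In a strongly connected market, $\lambda_i=\lambda$ for all $i$. Let $\rho_i=\max_j\sqrt{v_{i,j}v_{j,i}}$.

The \emph{neighbors} of $i$ are $N_i=\{j: v_{i,j}+v_{j,i}>0\}$, a set that may contain $i$. The set of \emph{links} is $E=\{(i,j):j\in N_i\}$, and $m=|E|\le n^2$. A market is \emph{mutual} if $v_{i,j}>0$ implies $v_{j,i}>0$. Constants in asymptotic notation may depend on the market, the initial configuration, and the parameters of the rule, but not on time.

\paragraph{Initial conditions.} All initial configurations are \emph{non-degenerate}: each player starts with a positive fortune and divides all of it among its neighbors, with a positive share for each. Let $w_{\min}=\min_{(i,j)\in E}w_{i,j}(0)>0$. For mutual markets this is the condition used in \cite{B}.

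\paragraph{Inverse tit-for-tat dynamic.} Under tit-for-tat, $y_{j,i}(t+1)=v_{j,i}w_{j,i}(t)/x_j(t+1)$, so player $j$ returns to $i$ exactly what it made from the gift of $i$. The gifts that tit-for-tat would produce from the initial configuration are therefore
\begin{equation}\label{eq:benchmark}
b_{i,j}(0)=w_{i,j}(0),\qquad b_{i,j}(t+1)=v_{j,i}\,b_{j,i}(t)\,.
\end{equation}
We call $b_{i,j}(t)$ the \emph{benchmark}. As in \cite[Lemma 1]{B}, it depends only on the pair:
\begin{equation}\label{eq:closed}
b_{i,j}(2k)=(v_{i,j}v_{j,i})^k\,w_{i,j}(0),\qquad b_{i,j}(2k+1)=(v_{i,j}v_{j,i})^k\,v_{j,i}\,w_{j,i}(0)\,.
\end{equation}
Both ends of a link can thus compute it without knowing the rest of the market.

\begin{definition}[Inverse tit-for-tat dynamic]\label{def:inverse}
Consider a mutual market. Each round $t\ge0$ has three steps.
\begin{itemize}
\item \textbf{\emph{Exchange.}} Player $i$ receives $w_{i,j}(t)$ units from each neighbor $j$.
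\item \textbf{\emph{Production.}} Player $i$ makes $x_i(t+1)$ units of its good, as in \eqref{eq:model}.
\item \textbf{\emph{Strategy update.}} Player $i$ computes the \emph{shortfall} $s_{i,j}(t)$ of each neighbor $j$ and divides its good in proportion to the shortfalls:
\[
s_{i,j}(t)=\frac{b_{i,j}(t)}{w_{i,j}(t)},\qquad y_{i,j}(t+1)=\frac{s_{i,j}(t)}{\sum_{k\in N_i}s_{i,k}(t)}\,.
\]
\end{itemize}
\end{definition}

Apart from the opening gifts and the round number, a player uses only the gifts it has just received. The rule can also be written as a multiplicative weights update. For $t\ge2$, equation \eqref{eq:closed} gives
\[
y_{i,j}(t+1)\ \propto\ y_{i,j}(t-1)\cdot v_{i,j}v_{j,i}\cdot\frac{w_{i,j}(t-2)}{w_{i,j}(t)}\,.
\]

For example, place three players on a triangle with $v_{i+1,i}=2$ and $v_{i,i+1}=1/8$, with indices modulo $3$, no self loops, and equal initial gifts. Every pair loses by trading, and under tit-for-tat all fortunes are $\Theta(2^{-t})$. Under inverse tit-for-tat, $y_{i,i+1}(t)/y_{i,i-1}(t)=16^{\lfloor t/2\rfloor}$ and all fortunes are $\Theta(2^t)$.

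\begin{theorem}[Optimal growth without money]\label{thm:main}
Suppose all players in a mutual market follow inverse tit-for-tat.
\begin{enumerate}[(a)]
\item For every cycle $C$ and every $t\ge0$,
\[
\Bigl(\prod_{i\in C}x_i(t)\Bigr)^{1/|C|}\ \ge\ \frac{|C|}{m}\,w_{\min}\,\lambda_C^{\,t}\,.
\]
Total output is within a constant factor of that of every plan, at all times.
\item Each player $i$ on a best cycle has $x_i(t)\in\Theta(\lambda^t)$. For such a player, $y_{i,j}(t)\to0$ unless $(i,j)$ is an arc of a best cycle.
\item Every gift and every fortune is at all times at least $1/m$ of what it would have been under tit-for-tat.
\item If the market is connected, there is $c>0$ such that, for every player $i$ and every $T\ge1$,
\[
\Bigl(\prod_{t=1}^T\frac{x_i(t)}{(\lambda\rho_i)^{t/2}}\Bigr)^{1/T}\ \ge\ c\,.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) match the growth obtained with money in \cite{BMN}. Part (d) says that the gains reach everyone: on a logarithmic average over time, the rate of player $i$ rises from $\rho_i$ to at least $\sqrt{\lambda\rho_i}$.

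\paragraph{Forgiving inverse tit-for-tat.} In the next variant the benchmark drifts toward the actual gifts, so old shortfalls are gradually forgiven. This variant is defined for all markets. On a one-way link, it also sends gifts in the direction in which they cannot be used.

\begin{definition}[Forgiving inverse tit-for-tat dynamic]\label{def:forgiving}
Given step sizes $\epsilon_1,\epsilon_2,\ldots\in(0,1)$, replace the benchmark in Definition~\ref{def:inverse} by
\[
\widetilde b_{i,j}(0)=w_{i,j}(0),\qquad \widetilde b_{i,j}(t)=(1-\epsilon_t)\,v_{j,i}\,\widetilde b_{j,i}(t-1)+\epsilon_t\,w_{i,j}(t)\quad(t\ge1)\,.
\]
\end{definition}

Each player now stores two numbers per neighbor and updates them from the gifts on that link. Let $d_i\le n-1$ be the length of a shortest path to $i$ from a cycle of mean $\lambda_i$.

\begin{theorem}[Optimal growth for every player]\label{thm:all}
Consider any market, and suppose all players follow forgiving inverse tit-for-tat with $\epsilon_t=(t+1)^{-2}$. Then every player $i$ has
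\[
x_i(t)\in\Omega\bigl(\lambda_i^{\,t}/t^{2d_i}\bigr)\,.
\]
In particular, the players on best cycles have fortunes in $\Omega(\lambda^t)$. Conversely, every plan has $x_i(t)\in O(\lambda_i^{\,t})$, and has $\sum_t x_i(t)/\lambda_i^{\,t}<\infty$ if $d_i>0$.
\end{theorem}

Thus all players reach their best possible exponential rates at once, and no coalition can raise the exponential rate of a member by deviating. When $d_i>0$, some polynomial loss is unavoidable, since no plan achieves $\Omega(\lambda_i^{\,t}/t)$.

With exact arithmetic, players could imitate money by hiding bids in the low-order digits of their gifts. The forgiving rule needs no such precision. Say that \emph{readings have error $\eta$} if, in place of each gift and each coefficient, a player uses a number between $e^{-\eta}$ and $e^{\eta}$ times the true one. The errors may be adversarial, may change in every round, and may differ at the two ends of a link. Each player maintains its own copies of the benchmarks.

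\begin{theorem}[Measurement errors]\label{thm:errors}
Consider any market, and suppose all players follow forgiving inverse tit-for-tat with a constant step size $\epsilon\in(0,1/2]$. If readings have error $\eta\le\epsilon^2/(18m)$, then every player $i$ has
\[
x_i(t)+\dots+x_i(t+n-1)\in\Omega\Bigl(\bigl((1-\tfrac32\epsilon)\lambda_i\bigr)^t\Bigr)\,.
\]
\end{theorem}

\paragraph{What the players need to know.} The benchmarks require player $i$ to know $v_{j,i}$ for its neighbors $j$. One opening round reveals these numbers. In a mutual market, let everyone play tit-for-tat in round $1$. Then $v_{j,i}=w_{i,j}(1)/w_{j,i}(0)$, and the dynamic can be started from the non-degenerate configuration of round $1$. So, as in \cite{B}, a player initially needs to know only its own production function.

In a general market, a player must also know who can use its good. In round $1$, each player $j$ gives $\frac12v_{j,i}w_{j,i}(0)$ to each supplier $i$. It divides the rest equally among its other neighbors, or discards it if there are none. These gifts reveal the coefficients and are positive on every link, so they can serve as the initial gifts.

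\paragraph{Outsiders.} Now suppose that only a group $H$ of players follows a prescribed rule, while the others may make any feasible gifts. A \emph{strategy} of player $i$ is a deterministic map from the gifts it has sent and received so far to its next gifts. It may use the clock and unlimited memory, and different players may use different strategies.

\begin{definition}[Equal treatment]\label{def:equal}
A strategy of player $i$ satisfies \emph{equal treatment} if the following holds for all neighbors $j,k\ne i$ with $v_{i,j}=v_{i,k}$ and $v_{j,i}=v_{k,i}$. Whenever $w_{i,j}(\tau)=w_{i,k}(\tau)$ and $w_{j,i}(\tau)=w_{k,i}(\tau)$ for all $\tau\le t$, also $w_{j,i}(t+1)=w_{k,i}(t+1)$.
\end{definition}

This holds for every deterministic rule that judges a neighbor only by the coefficients and the gifts on their link. Examples are tit-for-tat, its damped version in \cite{B}, and the rules above. Let $\rho(H)=\max_{i,j\in H}\sqrt{v_{i,j}v_{j,i}}$.

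\begin{theorem}[Long cycles cannot be secured under equal treatment]\label{thm:impossible}
Take any market on a set $H$ and any $R>\rho(H)$. One can add outsiders, creating no new cycle of mean above $R$, and choose a non-degenerate initial configuration with the following property. For all strategies of the players in $H$ that satisfy equal treatment, the outsiders have a feasible sequence of gifts under which
\[
\sum_{i\in H}x_i(t)\ \le\ R^{\,t}\sum_{i\in H}x_i(0)\qquad\text{for all }t\ge0\,.
\]
\end{theorem}

In contrast, proportional response secures the rate of every cycle inside $H$, as long as outsiders cannot create money (Proposition~\ref{prop:money}). The ratio between the two rates is unbounded already for triangles. Our last result shows that the bound in Theorem~\ref{thm:impossible} can be attained without giving up any growth when all players cooperate.

\begin{theorem}[One rule for both cases]\label{thm:guard}
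There is a moneyless rule, \emph{guarded inverse tit-for-tat}, that satisfies equal treatment and uses only $n$ and the information used in Definition~\ref{def:forgiving}, such that in every market:
\begin{enumerate}[(a)]
\item If all players follow it, the trajectory is that of Theorem~\ref{thm:all}.
\item If the players in a group $H$ follow it, then, whatever the others do, every $i\in H$ has $x_i(t)\in\Omega\bigl(\max_{j\in H}(v_{i,j}v_{j,i})^{t/2}\bigr)$. In particular, $\sum_{i\in H}x_i(t)\in\Omega(\rho(H)^t)$.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

Wu and Zhang \cite{WZ} proved that tit-for-tat converges to a market equilibrium in exchange economies where each good has a common value. For general valuations it can cycle \cite{BDR}. Br\^anzei \cite{B} moved the dynamic to production markets, proved that $x_i(t)\in\Theta(\rho_i^t)$, and gave a lower bound of the same order on the sum of two consecutive fortunes under damped updates. Her observation that tit-for-tat decomposes into independent pairs explains its inefficiency. It is also what makes our benchmark locally computable. We know of no earlier moneyless rule that is universal in this model.

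The closest result with money is that of Br\^anzei, Mehta, and Nisan \cite{BMN}. Their proof follows the \emph{volume} of a cycle, a product of bids and fortunes that changes by a fixed factor in each round. Lemma~\ref{lem:growth} adapts that argument. The new step is Proposition~\ref{prop:conservation}, which shows that shortfalls computed from gifts alone evolve like proportional response bids executed with a delay of one round. Under proportional response, the players on best cycles become unboundedly richer than the rest, and \cite{BMN} asks which other rules perform as well, or produce less inequality. Theorem~\ref{thm:all} gives a rule with optimal total growth and at most polynomial inequality in strongly connected markets. The mixing step in that rule plays the same role as the fixed-share step of Herbster and Warmuth \cite{HW}.

Whether money is essential is an old question. Ostroy and Starr \cite{OS} showed that, with quid pro quo and limited trading opportunities, decentralized barter cannot always reach an equilibrium allocation, while monetary trade can. Our gifts are not bound by quid pro quo. Kocherlakota \cite{K} showed that a record of past actions, including those of indirect trading partners, can replace money. His concern is incentives, while ours is the discovery of an efficient allocation by players who see only their own links. Aperjis, Johari, and Freedman \cite{AJF} compared bilateral and multilateral exchange in peer-to-peer systems and showed that bilateral equilibria need not be Pareto efficient.

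The outsiders in Theorem~\ref{thm:impossible} mount a form of Sybil attack \cite{D}. Seuken and Parkes \cite{SP} studied the conflict between transitive trust and resistance to such attacks in accounting mechanisms. In our model the attack determines the worst-case growth rate exactly, for every production matrix.

\section{Inverse Tit-for-Tat Dynamics}\label{sec:inverse}

We first bound what a planner can do, using the standard dual of the maximum cycle mean problem.

\begin{lemma}\label{lem:plans}
Let $A$ be a nonempty set of players that contains all suppliers of its members, and let $\mu$ be the largest mean of a cycle in $A$. Call an arc inside $A$ \emph{slack} if it lies on no cycle of mean $\mu$. Under every plan, $x_i(t)\in O(\mu^t)$ for all $i\in A$, with a constant independent of the plan. Moreover, $\sum_t w_{j,i}(t)/\mu^t<\infty$ for every slack arc $(i,j)$.
\end{lemma}
\begin{proof}
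Every player has a supplier, so $A$ contains a cycle and $\mu>0$. There are finitely many cycles, and those with a slack arc have mean below $\mu$. We can therefore multiply the coefficients of all slack arcs by some $\kappa>1$ so that no cycle in $A$ has mean above $\mu$. Call the resulting coefficients $v'$.

For $i\in A$, let $u_i$ be the largest product of the numbers $v'/\mu$ along a walk in $A$ that starts at $i$, where the empty walk has product $1$. Deleting a cycle from a walk does not decrease this product, so the maximum exists. We have $u_i\ge1$ and $v'_{j,i}u_j\le\mu u_i$ for all $i,j\in A$.

Put $U(t)=\mu^{-t}\sum_{i\in A}u_ix_i(t)$. Since $A$ contains all suppliers of its members,
\[
U(t+1)=\mu^{-t}\sum_{i,j\in A}\frac{v_{j,i}u_j}{\mu}\,w_{j,i}(t)\ \le\ U(t)-\Bigl(1-\frac1\kappa\Bigr)\mu^{-t}\sum_{(i,j)\text{ slack}}u_i\,w_{j,i}(t)\,.
\]
Hence $0\le U(t)\le U(0)$, which gives the first claim. Summing over $t$ gives the second.
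\end{proof}

The next two lemmas apply to all our rules. Call a trajectory \emph{weighted} if there are positive numbers $s_{i,j}(t)$, for $(i,j)\in E$ and $t\ge0$, such that $s_{i,j}(0)=1$ and
\[
y_{i,j}(t+1)=\frac{s_{i,j}(t)}{S_i(t)},\qquad\text{where } S_i(t)=\sum_{k\in N_i}s_{i,k}(t)\,.
\]
Every player has a supplier, so on such a trajectory all fortunes and all gifts along links are positive. Let $S(t)=\sum_iS_i(t)$. For the analysis only, define the \emph{price} of good $i$ by $p_i(t+1)=S_i(t)/x_i(t+1)$. Then
\begin{equation}\label{eq:gift}
w_{j,i}(t+1)=\frac{s_{i,j}(t)}{p_i(t+1)}\,.
\end{equation}
Finally, define
\begin{equation}\label{eq:sigma}
\sigma_{i,j}(t+1)=\frac{v_{j,i}\,s_{j,i}(t)\,w_{j,i}(t)}{w_{i,j}(t+1)}\,.
\end{equation}

\begin{lemma}\label{lem:identities}
On every weighted trajectory, for all $t\ge0$,
\begin{align}
\sum_{(i,j)\in E}\sigma_{i,j}(t+1)&=S(t),\label{eq:sum}\\
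\sigma_{i,j}(t+1)\,w_{j,i}(t+1)&=v_{j,i}\,\frac{p_j(t+1)}{p_i(t+1)}\;s_{i,j}(t)\,w_{j,i}(t)\qquad\text{for }(i,j)\in E.\label{eq:arc}
\end{align}
\end{lemma}
\begin{proof}
Exchanging $i$ and $j$ in \eqref{eq:gift} gives $s_{j,i}(t)/w_{i,j}(t+1)=p_j(t+1)$. Hence
\begin{equation}\label{eq:value}
\sigma_{i,j}(t+1)=v_{j,i}\,w_{j,i}(t)\,p_j(t+1)\,.
\end{equation}
The sum of \eqref{eq:value} over $i\in N_j$ is $x_j(t+1)p_j(t+1)=S_j(t)$. The set $E$ is symmetric, so summing over $j$ gives \eqref{eq:sum}. Multiplying \eqref{eq:value} by \eqref{eq:gift} gives \eqref{eq:arc}.
\end{proof}

\begin{lemma}\label{lem:growth}
Consider a weighted trajectory with $S(t)\le M$ for all $t\ge0$. Suppose there are numbers $\theta_t>0$ such that $s_{i,j}(t)\ge\theta_t\,\sigma_{i,j}(t)$ for all $(i,j)\in E$ and $t\ge1$. Then, for every cycle $C$ and every $t\ge0$,
\[
\Bigl(\prod_{i\in C}x_i(t)\Bigr)^{1/|C|}\ \ge\ \frac{|C|}{M}\,w_{\min}\,\lambda_C^{\,t}\prod_{\tau=1}^t\theta_\tau\,.
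\]
\end{lemma}
\begin{proof}
Let $F(t)=\prod_{(i,j)\in C}s_{i,j}(t)\,w_{j,i}(t)$. When we multiply \eqref{eq:arc} around $C$, the prices cancel. Thus
\[
F(t+1)\ge(\theta_{t+1}\lambda_C)^{|C|}F(t),\qquad F(0)\ge w_{\min}^{|C|}\,.
\]
The arcs of $C$ are distinct elements of $E$, so the AM-GM inequality gives $\prod_{(i,j)\in C}s_{i,j}(t)\le(M/|C|)^{|C|}$. Also $w_{j,i}(t)\le x_i(t)$. Hence $F(t)\le(M/|C|)^{|C|}\prod_{i\in C}x_i(t)$, and the claim follows.
\end{proof}

We now use the choice of tit-for-tat as the benchmark.

\begin{proposition}[Conservation of shortfall]\label{prop:conservation}
In a mutual market, inverse tit-for-tat is well defined, and its trajectory is weighted by the shortfalls. For all $t\ge0$, we have $s_{i,j}(t+1)=\sigma_{i,j}(t+1)$ on every link, and
\[
S(t)=\sum_{(i,j)\in E}\frac{b_{i,j}(t)}{w_{i,j}(t)}=m\,.
\]
\end{proposition}
\begin{proof}
By mutuality, the benchmarks on all links are positive. If the gifts of round $t$ are positive on $E$, then so are the shortfalls, the new fortunes, and the gifts of round $t+1$. Since $s_{i,j}(0)=1$, the trajectory is weighted. By \eqref{eq:benchmark},
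\[
s_{i,j}(t+1)=\frac{v_{j,i}\,b_{j,i}(t)}{w_{i,j}(t+1)}=\frac{v_{j,i}\,s_{j,i}(t)\,w_{j,i}(t)}{w_{i,j}(t+1)}=\sigma_{i,j}(t+1)\,.
\]
Equation \eqref{eq:sum} now gives $S(t+1)=S(t)$, and $S(0)=m$.
\end{proof}

Together with \eqref{eq:value}, this explains the rule. The shortfall that $i$ attributes to $j$ equals the value, at the current implicit price, of what $j$ made from the previous gift of $i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Proposition~\ref{prop:conservation}, Lemma~\ref{lem:growth} applies with $M=m$ and $\theta_t=1$, which gives the inequality. Taking a best cycle shows that total output is $\Omega(\lambda^t)$. By Lemma~\ref{lem:plans} with $A=[n]$, the output of every plan is $O(\lambda^t)$, with a common constant.

\smallskip
(b) On a best cycle $C$, the product of the fortunes is $\Omega(\lambda^{t|C|})$ and each fortune is $O(\lambda^t)$. Hence each is $\Theta(\lambda^t)$. Let $i\in C$ and $j\in N_i$. By mutuality, $(i,j)$ is an arc. If it lies on no best cycle, Lemma~\ref{lem:plans} gives $w_{j,i}(t)/\lambda^t\to0$, so $y_{i,j}(t)=w_{j,i}(t)/x_i(t)\to0$. For $j\notin N_i$, the fraction is always zero.

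\smallskip
(c) Since $s_{i,j}(t)\le m$, we have $w_{i,j}(t)\ge b_{i,j}(t)/m$. Summing over $i$ gives the claim for the fortune of $j$.

\smallskip
(d) Let $P_i(T)=\prod_{t=1}^T\lambda^tp_i(t)$. We claim that there is a constant $K$ with $P_i(T)\le K^T$ for all $i$ and all $T\ge1$. If $i$ is on a best cycle, then $\lambda^tp_i(t)\le m\lambda^t/x_i(t)$ is bounded by (b), so such a bound holds for $i$. For any arc $(i,j)$, multiplying \eqref{eq:arc} over $t=0,\dots,T-1$ and using $s=\sigma$ gives
\[
\frac{P_j(T)}{P_i(T)}=\frac{s_{i,j}(T)\,w_{j,i}(T)}{v_{j,i}^T\,w_{j,i}(0)}\le\frac{m\,x_i(T)}{v_{j,i}^T\,w_{\min}}\,.
\]
By Lemma~\ref{lem:plans}, the right side is at most exponential in $T$. A connected mutual market is strongly connected, so the claim follows by induction along paths from a best cycle.

Now fix $i$ and a neighbor $j$ with $\sqrt{v_{i,j}v_{j,i}}=\rho_i$. For $t\ge1$ we have both $x_i(t)\ge v_{i,j}w_{i,j}(t-1)$ and $x_i(t)\ge w_{j,i}(t)=s_{i,j}(t-1)/p_i(t)$. Multiplying these,
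\[
x_i(t)^2\ \ge\ \frac{v_{i,j}\,b_{i,j}(t-1)}{p_i(t)}=\frac{b_{j,i}(t)}{p_i(t)}\ \ge\ \frac{c'\rho_i^t}{p_i(t)}
\]
for some $c'>0$, by \eqref{eq:closed}. Therefore
\[
\prod_{t=1}^T\frac{x_i(t)^2}{(\lambda\rho_i)^t}\ \ge\ \frac{(c')^T}{P_i(T)}\ \ge\ \Bigl(\frac{c'}{K}\Bigr)^T,
\]
and taking roots of order $2T$ completes the proof.
\end{proof}

We close the section by showing that a rule which reliably repays a dominant supplier cannot be optimal. This covers the damped tit-for-tat of \cite{B}, with $\theta$ equal to half the smallest weight that a player puts on the latest round.

\begin{proposition}\label{prop:reciprocal}
Let $\theta\in(0,1)$. Suppose that a neighbor who accounts for at least a fraction $1-\theta$ of a player's output always receives at least a fraction $\theta$ of that output. Consider the triangle with $v_{i+1,i}=1$, $v_{i,i+1}=\delta\in(0,\theta/2)$, and no self loops. Then $\lambda=1$, but total output decays exponentially.
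\end{proposition}
\begin{proof}
Let $t\ge1$. Either player $i-1$ accounts for at least a fraction $1-\theta$ of $x_i(t)$, or $\theta x_i(t)<\delta w_{i,i+1}(t-1)$. In both cases,
\[
w_{i+1,i}(t)\le(1-\theta)\,x_i(t)+\delta\,w_{i,i+1}(t-1)\,.
\]
So the total output $X$ satisfies $X(t+1)\le(1-\theta+\delta)X(t)+\delta X(t-1)$. The two coefficients sum to less than $1$.
\end{proof}

\section{Forgiving Inverse Tit-for-Tat Dynamics}\label{sec:forgiving}

Forgiveness keeps the total shortfall unchanged and puts a floor under each share.

\begin{lemma}\label{lem:forgiving}
In every market, forgiving inverse tit-for-tat is well defined, and its trajectory is weighted by $s_{i,j}(t)=\widetilde b_{i,j}(t)/w_{i,j}(t)$. For $t\ge1$ and $(i,j)\in E$,
\begin{equation}\label{eq:mix}
s_{i,j}(t)=(1-\epsilon_t)\,\sigma_{i,j}(t)+\epsilon_t\qquad\text{and}\qquad S(t)=m\,.
\end{equation}
If $\epsilon_t=(t+1)^{-2}$, then also $y_{i,j}(t)\ge1/(mt^2)$ and $w_{i,j}(t)\ge b_{i,j}(t)/(2m)$.
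\end{lemma}
\begin{proof}
We have $s_{i,j}(0)=1$, and $\widetilde b_{i,j}(t)>0$ whenever $w_{i,j}(t)>0$. Positivity follows by induction as before. Dividing the recursion of Definition~\ref{def:forgiving} by $w_{i,j}(t)$ gives the first identity in \eqref{eq:mix}. By \eqref{eq:sum}, $S(t)=(1-\epsilon_t)S(t-1)+\epsilon_tm$, so $S(t)=m$.

Now let $\epsilon_t=(t+1)^{-2}$. Then $s_{i,j}(t-1)\ge t^{-2}$ for all $t\ge1$, and so $y_{i,j}(t)\ge1/(mt^2)$. Further,
\begin{equation}\label{eq:half}
\prod_{\tau=1}^t(1-\epsilon_\tau)=\frac{t+2}{2(t+1)}\ge\frac12\,.
\end{equation}
By induction, $\widetilde b_{i,j}(t)\ge b_{i,j}(t)\prod_{\tau=1}^t(1-\epsilon_\tau)$. Hence $w_{i,j}(t)=\widetilde b_{i,j}(t)/s_{i,j}(t)\ge b_{i,j}(t)/(2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix $i$, and let $A$ be the set of players from which $i$ can be reached, including $i$. This set contains all suppliers of its members, and its largest cycle mean is $\lambda_i$. By Lemma~\ref{lem:plans}, all fortunes in $A$ are $O(\lambda_i^{\,t})$ under every plan. If $d_i>0$, then all arcs into $i$ are slack, so $\sum_tx_i(t)/\lambda_i^{\,t}<\infty$. This proves the converse statements.

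For the lower bound, choose a cycle $C$ of mean $\lambda_i$ and a player $h\in C$ with a path of length $d_i$ to $i$. Then $C$ lies in $A$. By \eqref{eq:mix}, Lemma~\ref{lem:growth} applies with $M=m$ and $\theta_t=1-\epsilon_t$. With \eqref{eq:half}, it gives
\[
\Bigl(\prod_{k\in C}x_k(t)\Bigr)^{1/|C|}\ge\frac{|C|}{2m}\,w_{\min}\,\lambda_i^{\,t}\,.
\]
Each fortune on $C$ is $O(\lambda_i^{\,t})$, so $x_h(t)\in\Omega(\lambda_i^{\,t})$. For every arc $(k,\ell)$ and $t\ge1$, Lemma~\ref{lem:forgiving} gives $x_\ell(t+1)\ge v_{\ell,k}\,x_k(t)/(mt^2)$. Applying this along the path yields $x_i(t)\ge c\,x_h(t-d_i)/t^{2d_i}$ for some $c>0$ and all $t>d_i$, as required.
\end{proof}

With measurement errors, the two ends of a link hold different copies of each benchmark. Forgiveness pulls both copies toward the same gift, which stops their disagreement from accumulating. Appendix~\ref{app:errors} makes this precise and proves Theorem~\ref{thm:errors}.

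\section{Dynamics with Outsiders}\label{sec:outsiders}

On a productive long cycle, a player gives much to its successor and gets little back from it. An outsider can copy the small return gift and claim an equal share. The proof below chooses the number of such impostors on each link so that both directions become about equally productive. The product $v_{i,j}v_{j,i}$ is unaffected by this operation, which is why the rate $\rho(H)$ survives.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix $r$ with $\rho(H)<r<R$, and let $E_H$ be the set of links of the market on $H$. We choose positive integers $D_{i,j}$ such that
\begin{equation}\label{eq:D}
D_{i,j}\,v_{i,j}\le r\,D_{j,i}\qquad\text{for all }(i,j)\in E_H\,.
\end{equation}
For a self loop take $D_{i,i}=1$, which works because $v_{i,i}\le\rho(H)$. For neighbors $i\ne j$, the two conditions say that $D_{i,j}/D_{j,i}$ lies between $v_{j,i}/r$ and $r/v_{i,j}$, where $r/0=\infty$. Since $v_{i,j}v_{j,i}<r^2$, this interval contains a positive rational number.

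\paragraph{The enlarged market.} For each $(i,j)\in E_H$, add $D_{i,j}-1$ new players, called the \emph{impostors of $j$ at $i$}. Such an impostor $k$ has
\[
v_{i,k}=v_{i,j},\qquad v_{k,i}=v_{j,i},\qquad v_{k,k}=R,
\]
and no other nonzero coefficients. The only new cycles are self loops of mean $R$ and cycles of length two with mean at most $\rho(H)$.

Write $X(t)=\sum_{i\in H}x_i(t)$. Let every initial gift along a link be $1$, except that each impostor keeps $w_{k,k}(0)=L$, where $L=rX(0)/(R-r)$. Each initial fortune is the sum of the player's initial gifts. In particular, $X(0)$ does not depend on $L$. This configuration is non-degenerate.

\paragraph{The outsiders' gifts.} In each round, an impostor of $j$ at $i$ gives $i$ the same amount that $j$ gives $i$, and keeps the rest. The strategies in $H$ are deterministic, so this amount is determined by the earlier rounds, and the entire sequence can be computed in advance. We show by induction on $t$ that these gifts are feasible through round $t$, and that:
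\begin{enumerate}[(i)]
\item $X(t)\le r^tX(0)$;
\item each impostor $k$ of $j$ at $i$ has $w_{i,k}(\tau)=w_{i,j}(\tau)$ and $w_{k,i}(\tau)=w_{j,i}(\tau)$ for all $\tau\le t$;
\item each impostor $k$ has $w_{k,k}(t)\ge Lr^t$.
\end{enumerate}
All three hold at $t=0$. Suppose they hold at $t$, and let $(i,j)\in E_H$. By (ii), player $i$ receives the amount $w_{i,j}(t)$ from $D_{i,j}$ players, namely $j$ and its impostors at $i$. Likewise, player $j$ gives this amount to $D_{j,i}$ players, namely $i$ and its impostors at $j$. Using \eqref{eq:D},
\[
X(t+1)=\sum_{(i,j)\in E_H}D_{i,j}\,v_{i,j}\,w_{i,j}(t)\ \le\ r\sum_{j\in H}\ \sum_{i:(i,j)\in E_H}D_{j,i}\,w_{i,j}(t)\ \le\ rX(t)\,.
\]
This is (i) at $t+1$. By (iii), an impostor holds at least $RLr^t$ units at time $t+1$. It has to give away at most $X(t+1)\le r^{t+1}X(0)$. This is feasible and leaves at least $r^t(RL-rX(0))=Lr^{t+1}$, which is (iii). The first equality in (ii) holds at $t+1$ by construction, and the second holds by equal treatment. This completes the induction, and (i) implies the theorem.
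\end{proof}

For the matching guarantee, recall that when everyone cooperates, each gift is at least a fixed fraction of its tit-for-tat benchmark. A player can therefore treat that fraction as an obligation, and fall back on tit-for-tat whenever the rule would have it give less.

\begin{definition}[Guarded inverse tit-for-tat]\label{def:guard}
Player $i$ maintains the benchmarks $b$ and $\widetilde b$ on its links, with $\epsilon_t=(t+1)^{-2}$. In round $t+1$ it uses the fractions of Definition~\ref{def:forgiving}, provided that for all $j\in N_i$ we have $w_{i,j}(t)>0$ and these fractions satisfy
\[
y_{i,j}(t+1)\,x_i(t+1)\ \ge\ \frac{b_{j,i}(t+1)}{2n^2}\,.
\]
Otherwise it plays tit-for-tat in that round, giving $v_{i,j}w_{i,j}(t)$ units to each neighbor $j$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
Two neighbors with the same coefficients and the same history of gifts have the same benchmarks. They receive the same gift in either branch, so the rule satisfies equal treatment.

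(a) By Lemma~\ref{lem:forgiving} and $m\le n^2$, the trajectory of Theorem~\ref{thm:all} passes every test in Definition~\ref{def:guard}. By induction on time, the guarded trajectory coincides with it.

(b) We claim that $w_{j,i}(t)\ge b_{j,i}(t)/(2n^2)$ for all neighbors $i,j\in H$ and all $t$. This holds at $t=0$. Suppose it holds at $t$. If $i$ uses the first branch in round $t+1$, the claim for its gifts is exactly the test. Otherwise,
\[
w_{j,i}(t+1)=v_{i,j}\,w_{i,j}(t)\ge\frac{v_{i,j}\,b_{i,j}(t)}{2n^2}=\frac{b_{j,i}(t+1)}{2n^2}\,.
\]
This proves the claim. Part (b) follows from $x_i(t)\ge w_{j,i}(t)$ and \eqref{eq:closed}.
\end{proof}

Finally, we record the comparison with money. In proportional response, player $j$ bids $\beta_{j,i}(t)$ on good $i$, and player $i$ collects $B_i(t+1)=\sum_k\beta_{k,i}(t)$. Goods and new bids are given by
\[
w_{j,i}(t)=\frac{\beta_{j,i}(t)}{B_i(t+1)}\,x_i(t),\qquad \beta_{j,i}(t+1)=\frac{v_{j,i}\,w_{j,i}(t)}{x_j(t+1)}\,B_j(t+1)\,.
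\]
The following argument is that of \cite[Theorem 3]{BMN}. We only point out that it does not depend on the behavior of the players off the cycle.

\begin{proposition}\label{prop:money}
Suppose the players on a cycle $C$ follow proportional response, with positive initial fortunes and positive initial bids along $C$. The other players may act arbitrarily, except that they cannot bid money they do not hold. Then $\sum_{i\in C}x_i(t)\in\Omega(\lambda_C^{\,t})$.
\end{proposition}
\begin{proof}
By induction, the bids, budgets, and fortunes along $C$ stay positive. For each arc $(i,j)\in C$,
\[
\beta_{j,i}(t+1)\,x_j(t+1)=v_{j,i}\,\frac{B_j(t+1)}{B_i(t+1)}\,\beta_{j,i}(t)\,x_i(t)\,.
\]
So $\prod_{(i,j)\in C}\beta_{j,i}(t)x_i(t)$ is multiplied by $\lambda_C^{|C|}$ in every round. The bids are bounded by the initial stock of money, and the AM-GM inequality gives the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

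\paragraph{The role of money.} In this model money does two jobs. It tells a producer where its good is most valuable, and it limits what any player can claim. Theorems~\ref{thm:main} and~\ref{thm:all} show that gifts can do the first job, once they are measured against tit-for-tat. Theorem~\ref{thm:impossible} shows that they cannot do the second for deterministic players who treat indistinguishable neighbors equally. Some restriction of this kind is needed, since a group whose members know the market and recognize one another can simply route its goods around its best cycle.

\paragraph{Open questions.} Can randomized strategies secure long cycles against outsiders when the members of the group do not know one another, and how long must this take? Our rules rely on synchronous rounds and on linear production, which makes the benchmark of a link independent of all other links. It would be interesting to find a conserved shortfall for asynchronous updates or for concave production functions. Finally, Theorem~\ref{thm:main}(d) gives only a time-averaged lower bound for the players off the best cycles. Their exact rates under the basic rule remain to be determined.

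\appendix

\section{Measurement Errors}\label{app:errors}

We first write out the dynamic with errors. For $(i,j)\in E$, let $\hat b_{i,j}(t)$ be the copy of the benchmark held by the receiver $i$, and let $\check b_{i,j}(t)$ be the copy held by the giver $j$. Their readings of the gift are $\hat w_{i,j}(t)$ and $\check w_{i,j}(t)$. Their current readings of $v_{j,i}$ are $\hat v_{j,i}$ and $\check v_{j,i}$, where we omit the dependence on time. Initially $\hat b_{i,j}(0)=\hat w_{i,j}(0)$ and $\check b_{i,j}(0)=\check w_{i,j}(0)$. Afterwards,
\begin{align*}
\hat b_{i,j}(t+1)&=(1-\epsilon)\,\hat v_{j,i}\,\check b_{j,i}(t)+\epsilon\,\hat w_{i,j}(t+1)&&\text{(computed by $i$)},\\
\check b_{i,j}(t+1)&=(1-\epsilon)\,\check v_{j,i}\,\hat b_{j,i}(t)+\epsilon\,\check w_{i,j}(t+1)&&\text{(computed by $j$)}.
\end{align*}
Player $i$ uses the shortfalls $s_{i,j}(t)=\hat b_{i,j}(t)/\hat w_{i,j}(t)$. These satisfy $s_{i,j}(0)=1$ and $s_{i,j}(t)\ge\epsilon$, so the trajectory is weighted. The numbers $\sigma_{i,j}$ are still defined by \eqref{eq:sigma}, with the true gifts and coefficients.

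\begin{lemma}\label{lem:errors}
Let $0<\epsilon\le1/2$ and $\eta\le\epsilon^2/(18m)$. For all $t\ge0$ and $(i,j)\in E$,
\[
S(t)\le2m\qquad\text{and}\qquad s_{i,j}(t+1)\ge(1-\tfrac32\epsilon)\,\sigma_{i,j}(t+1)\,.
\]
\end{lemma}
\begin{proof}
Let $K=1+\epsilon/4\le9/8$ and $\gamma=\epsilon^2/(8m)$. We have $2\eta\le8\gamma/9$ and $3\eta\le\epsilon/12$. Since $\ln(1+z)\ge8z/9$ for $0\le z\le1/8$, it follows that
\begin{equation}\label{eq:constants}
e^{3\eta}\le K,\qquad e^{2\eta}\le1+\gamma,\qquad 2\eta\le\gamma/K\,.
\end{equation}
Let $q_{i,j}(t)=\check b_{i,j}(t)/\hat b_{i,j}(t)$. We prove by induction that
\begin{equation}\label{eq:invariant}
S(t)\le2m\qquad\text{and}\qquad 1/K\le q_{i,j}(t)\le K\quad\text{for all }(i,j)\in E\,.
\end{equation}
At $t=0$ we have $S(0)=m$ and $e^{-2\eta}\le q_{i,j}(0)\le e^{2\eta}$, so \eqref{eq:invariant} holds. Suppose it holds at $t$.

\paragraph{The shortfalls.} Since $\check b_{j,i}(t)=q_{j,i}(t)\,s_{j,i}(t)\,\hat w_{j,i}(t)$,
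\[
s_{i,j}(t+1)=\epsilon+(1-\epsilon)\,q_{j,i}(t)\,\frac{\hat v_{j,i}\,s_{j,i}(t)\,\hat w_{j,i}(t)}{\hat w_{i,j}(t+1)}\,.
\]
The fraction contains three readings, so it lies between $e^{-3\eta}$ and $e^{3\eta}$ times $\sigma_{i,j}(t+1)$. We also have $(1-\epsilon)K^2\le1-\epsilon/2$ and $(1-\epsilon)/K^2\ge1-3\epsilon/2$. By \eqref{eq:constants} and \eqref{eq:invariant},
\begin{equation}\label{eq:sandwich}
\epsilon+(1-\tfrac32\epsilon)\,\sigma_{i,j}(t+1)\ \le\ s_{i,j}(t+1)\ \le\ \epsilon+(1-\tfrac12\epsilon)\,\sigma_{i,j}(t+1)\,.
\end{equation}
Summing and using \eqref{eq:sum} gives $S(t+1)\le\epsilon m+(1-\epsilon/2)\,2m=2m$.

\paragraph{The two copies.} Let
\[
\phi=\frac{\epsilon\,\hat w_{i,j}(t+1)}{\hat b_{i,j}(t+1)}=\frac{\epsilon}{s_{i,j}(t+1)}
\]
be the share of the receiver's copy that comes from the latest gift. Then $\epsilon/(2m)\le\phi\le1$, so $\phi(K-1)\ge\gamma$. Two readings of the same number differ by a factor of at most $e^{2\eta}$. Comparing the two recursions term by term and using \eqref{eq:constants},
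\begin{align*}
q_{i,j}(t+1)&\le e^{2\eta}\bigl((1-\phi)K+\phi\bigr)\le e^{2\eta}(K-\gamma)\le K\,e^{2\eta-\gamma/K}\le K,\\
q_{i,j}(t+1)&\ge e^{-2\eta}\Bigl(\frac{1-\phi}{K}+\phi\Bigr)\ge e^{-2\eta}\,\frac{1+\gamma}{K}\ge\frac1K\,.
\end{align*}
This proves \eqref{eq:invariant} at $t+1$. Hence \eqref{eq:invariant} and \eqref{eq:sandwich} hold for all $t$, and they imply the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
Fix $i$ and a cycle $C$ of mean $\lambda_i$ from which $i$ can be reached. By Lemma~\ref{lem:errors}, Lemma~\ref{lem:growth} applies with $M=2m$ and $\theta_t=1-3\epsilon/2$. So for each $t\ge1$, some player $h\in C$ has
\[
x_h(t)\ge\frac{w_{\min}}{2m}\bigl((1-\tfrac32\epsilon)\lambda_i\bigr)^t\,.
\]
There is a path of some length $d\le n-1$ from $h$ to $i$. From round $1$ on, every fraction along a link is at least $\epsilon/(2m)$. Hence $x_i(t+d)\ge c\,x_h(t)$, where $c>0$ depends only on the market and $\epsilon$. This gives the required bound.
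\end{proof}

\begin{thebibliography}{99}

\bibitem{AJF} C. Aperjis, R. Johari, and M. J. Freedman. Bilateral and multilateral exchanges for peer-assisted content distribution. \emph{IEEE/ACM Transactions on Networking}, 19(5):1290--1303, 2011.

\bibitem{B} S. Br\^anzei. Tit-for-tat dynamics and market volatility. arXiv:1911.03629, 2019. We refer to the revised version, which treats general production matrices and damped updates.

\bibitem{BDR} S. Br\^anzei, N. R. Devanur, and Y. Rabani. Proportional dynamics in exchange economies. In \emph{ACM Conference on Economics and Computation}, 2021. arXiv:1907.05037.

\bibitem{BMN} S. Br\^anzei, R. Mehta, and N. Nisan. Universal growth in production economies. In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1802.07385. Journal version: \emph{Tit-for-tat strategies drive growth and inequality in production economies}.

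\bibitem{D} J. R. Douceur. The Sybil attack. In \emph{International Workshop on Peer-to-Peer Systems}, 2002.

\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2):151--178, 1998.

\bibitem{K} N. R. Kocherlakota. Money is memory. \emph{Journal of Economic Theory}, 81(2):232--251, 1998.

\bibitem{OS} J. M. Ostroy and R. M. Starr. Money and the decentralization of exchange. \emph{Econometrica}, 42(6):1093--1113, 1974.

\bibitem{SP} S. Seuken and D. C. Parkes. Sybil-proof accounting mechanisms with transitive trust. In \emph{International Conference on Autonomous Agents and Multiagent Systems}, pages 205--212, 2014.

\bibitem{vN} J. von Neumann. A model of general economic equilibrium. \emph{Review of Economic Studies}, 13(1):1--9, 1945--46.

\bibitem{WZ} F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. In \emph{ACM Symposium on Theory of Computing}, pages 354--363, 2007.

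\end{thebibliography}

\end{document}
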